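\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\Geom}{\mathrm{Geom}}

\title{A Short Proof of the Runtime Privacy Bound\\ for Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a rejection sampler is run on confidential data, its number of iterations carries information about that data. Awan and Rao bounded this leakage in both $f$-differential privacy ($f$-DP) and $(\ep,\de)$-DP. Their proof passes to exponential random variables, derives two tradeoff curves, constructs their convex hull, and computes its supporting lines. We give a shorter, self-contained proof of the full theorem, with the same constants. The $(\ep,\de)$ guarantee comes first, from the tail of the geometric distribution and a weighted average of two inequalities. The three pieces of the $f$-DP guarantee then correspond to three choices of $\ep$. The argument also shows that the bounds are attained, and it applies to a class of adaptive rejection samplers.
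\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} limits what the output of an algorithm can reveal about one individual. An analyst who waits for that output also learns how long it took to compute, and this can be enough to defeat the guarantee \citep{haeberlen2011}. Rejection sampling is a basic example. The accepted sample has exactly the intended distribution, but the number of iterations is geometric, with a parameter $p_D$ that may depend on the database $D$.

\citet{awan2023} quantified this leakage. Their main result on privacy cost (Theorem 10 of the arXiv version, whose numbering we follow) gives explicit $f$-DP and $(\ep,\de)$-DP guarantees for the runtime. These depend on a single number $R$, the supremum of $\log(1-p_D)/\log(1-p_{D'})$ over adjacent databases. Their paper also constructs modified samplers, which do not rely on this theorem and are not considered here.

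The original proof has five stages: 1) replace the geometric variables by exponential ones, using post-processing, 2) find the exponential tradeoff function by the Neyman--Pearson lemma, and invert it for the opposite order of the databases, 3) compare the two resulting curves by means of a chord and a tangent, 4) find their common tangent, to obtain the convex hull, and 5) compute the supporting lines of the hull and convert them to $(\ep,\de)$-DP.

\medskip
\noindent{\bf Contributions }
We prove the same theorem by starting from its $(\ep,\de)$ form. The reason to start there is that the value of $\de$ in the theorem equals
\[\max_{t\geq 0}\,(t-e^\ep t^R).\]
If a run exceeds a given length with probability $t$ under one database, then it does so with probability at least $t^R$ under an adjacent one. This settles one order of the two databases. The other order follows by averaging the case $\ep=0$ with a bound on the likelihood ratio, and the $f$-DP guarantee follows by substitution.

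No auxiliary distribution is introduced, no tradeoff curve is inverted, and no convex hull is constructed. We invoke no theorem on privacy or testing. The analytic tools are elementary differentiation, Bernoulli's inequality, and $1+x\leq e^x$. As by-products, we obtain samplers that attain the bounds (Remark \ref{rem:sharp}) and a guarantee for certain adaptive samplers (Proposition \ref{prop:adaptive}).

\medskip
\noindent{\bf Related work }
The statement of Theorem \ref{thm:main}, including all of its formulas, is due to \citet{awan2023}, and theirs is the only earlier proof that we know of. The monotonicity of the geometric likelihood ratio and its maximum value, which we rederive in a line, appear in their Lemma 8, where they are used to study pure DP. General treatments of timing attacks on DP have since been given by \citet{bendov2023} and \citet{ratliff2024}.

The individual devices in our proof are standard. Maximizing $Q(B)-e^\ep P(B)$ by keeping the positive terms is the usual way to evaluate the hockey-stick divergence \citep{barthe2013,balle2018}, and it is also the elementary step behind the Neyman--Pearson lemma. Reading an $(\ep,\de)$ guarantee as two linear constraints on testing errors goes back to \citet{wasserman2010} and \citet{kairouz2015}, and \citet{dong2022} showed that a family of such guarantees is equivalent to $f$-DP. Our averaging step is an instance of the convexity of the hockey-stick divergence in $e^\ep$ \citep{zhu2022}, and the benefit of tracking total variation alongside a DP guarantee is the subject of \citet{ghazi2023}. What we add is the way these devices are combined for the runtime of a rejection sampler.

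\section{Background and notation}

This section collects the definitions needed to state the theorem. All distributions below are on $\{1,2,\ldots\}$. We write $P(k)$ for the mass that $P$ gives to $k$. A \emph{test} is a function $\phi:\{1,2,\ldots\}\to[0,1]$, and $\EE_P\phi=\sum_k\phi(k)P(k)$.

\subsection{Differential privacy}

Let $(\mathcal D,d)$ be a metric space of databases, and call $D$ and $D'$ \emph{adjacent} if $d(D,D')\leq 1$. A \emph{mechanism} assigns a distribution $M_D$ to each database $D$.

\begin{defn}[$(\ep,\de)$-DP: \citealp{dwork2006,dwork2006b}]
A mechanism satisfies $(\ep,\de)$-DP if $M_{D'}(B)\leq e^\ep M_D(B)+\de$ for every set $B$ and all adjacent $D,D'$.
\end{defn}

A \emph{tradeoff function} is a convex, continuous, nonincreasing function $f:[0,1]\to[0,1]$ with $f(\alpha)\leq 1-\alpha$.

\begin{defn}[$f$-DP: \citealp{dong2022}]
For a tradeoff function $f$, a mechanism satisfies $f$-DP if
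\[\EE_{M_D}\phi\leq\alpha\quad\text{implies}\quad 1-\EE_{M_{D'}}\phi\geq f(\alpha),\]
for every test $\phi$, every $\alpha\in[0,1]$, and all adjacent $D,D'$.
\end{defn}

\subsection{Rejection sampling}

On database $D$, a simple rejection sampler makes independent attempts, each accepted with probability $p_D\in(0,1)$, and stops at the first acceptance. Its \emph{runtime} $T_D$ is the number of attempts. Thus $T_D\sim\Geom(p_D)$, where $\Geom(p)$ gives mass $p(1-p)^{k-1}$ to $k$, and mass $(1-p)^m$ to the tail $\{k: k>m\}$. Set
\[R=\sup_{d(D,D')\leq 1}\frac{\log(1-p_D)}{\log(1-p_{D'})}.\]
The formulas of the theorem presuppose that $1<R<\infty$, and we assume this. (If $R=1$, then adjacent databases have the same runtime distribution.) Since adjacency is symmetric, the acceptance probabilities $p$ and $q$ of adjacent databases satisfy
\begin{equation}\label{eq:R}
1-p\geq(1-q)^R\qquad\text{and}\qquad 1-q\geq(1-p)^R.
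\end{equation}

\section{Privacy cost of the runtime}

In this section we state the theorem and give the complete proof. We establish part 2 first, for tests as well as sets, and then deduce parts 3 and 1 from it.

\begin{thm}[\citealp{awan2023}]\label{thm:main}
With $R$ as above, releasing $T_D$
\begin{enumerate}
\item satisfies $f_R$-DP, where
\[f_R(\alpha)=\begin{cases}
1-\alpha^{1/R}&\alpha\leq R^{R/(1-R)},\\
1-\alpha-R^{1/(1-R)}+R^{R/(1-R)}&R^{R/(1-R)}<\alpha<1-R^{1/(1-R)},\\
(1-\alpha)^R&\alpha\geq 1-R^{1/(1-R)};
\end{cases}\]
\item satisfies $(\ep,\de(\ep))$-DP for every $\ep\geq0$, where $\de(\ep)=(1-1/R)\exp\left(\frac{-\ep-\log R}{R-1}\right)$;
\item satisfies $(\ep(\de),\de)$-DP for every $0<\de\leq(R-1)R^{R/(1-R)}$, where
\[\ep(\de)=\log(1/R)+(R-1)\big(\log(1/\de)+\log(1-1/R)\big).\]
\end{enumerate}
\end{thm}

\begin{proof}
The concave function $t\mapsto t-e^\ep t^R$ has zero derivative at $t_\ep=(Re^\ep)^{-1/(R-1)}$, where its value is $(1-1/R)t_\ep$. Hence
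\begin{equation}\label{eq:max}
\de(\ep)=t_\ep-e^\ep t_\ep^R=\max_{t\geq0}\,(t-e^\ep t^R).
\end{equation}
Let $P=\Geom(p)$ and $Q=\Geom(q)$ be the runtime distributions of adjacent databases, in either order, so that $\frac{Q(k)}{P(k)}=\frac qp\big(\frac{1-q}{1-p}\big)^{k-1}$. We claim that, for every test $\phi$ and every $\ep\geq0$,
\begin{equation}\label{eq:key}
\EE_Q\phi\leq e^\ep\,\EE_P\phi+\de(\ep).
\end{equation}

\emph{Case $q\leq p$.} The ratio $Q(k)/P(k)$ is nondecreasing, so $B=\{k:Q(k)>e^\ep P(k)\}$ is a tail or is empty. Therefore $P(B)\geq Q(B)^R$ by \eqref{eq:R}. Keeping only the positive terms of the sum, and using \eqref{eq:max},
\[\sum_k\phi(k)\big(Q(k)-e^\ep P(k)\big)\leq Q(B)-e^\ep P(B)\leq Q(B)-e^\ep Q(B)^R\leq\de(\ep).\]

\emph{Case $q>p$.} We have the two bounds
\[\EE_Q\phi\leq\EE_P\phi+\de(0)\qquad\text{and}\qquad\EE_Q\phi\leq R\,\EE_P\phi.\]
The first is the previous case at $\ep=0$, applied to $1-\phi$ with $P$ and $Q$ exchanged. The second holds because $1-q\geq(1-p)^R\geq1-Rp$, so that $Q(k)/P(k)\leq q/p\leq R$. Average them with weights $w=e^{-\ep/(R-1)}$ and $1-w$. The constant term becomes $w\de(0)=\de(\ep)$, and the coefficient of $\EE_P\phi$ becomes $1+(R-1)(1-w)\leq1+\ep\leq e^\ep$. This proves \eqref{eq:key}.

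Part 2 is \eqref{eq:key} for indicator functions. Part 3 is part 2 solved for $\ep$, since $\de(0)=(R-1)R^{R/(1-R)}$.

For part 1, suppose that $\EE_P\phi\leq\alpha$ and put $\beta=1-\EE_Q\phi$. We may take $0<\alpha<1$, because $\alpha=0$ forces $\phi=0$, and $f_R(1)=0$. Apply \eqref{eq:key} to $\phi$, and to $1-\phi$ with $P$ and $Q$ exchanged. By \eqref{eq:max}, the results read
\[1-\beta-t_\ep\leq e^\ep(\alpha-t_\ep^R)\qquad\text{and}\qquad 1-\alpha-t_\ep\leq e^\ep(\beta-t_\ep^R).\]
By choosing $\ep\geq0$, we can give $t_\ep$ any value in $(0,t_0]$, where $t_0=R^{1/(1-R)}$.
\begin{itemize}
\item If $\alpha\leq t_0^R$, take $t_\ep=\alpha^{1/R}$ in the first inequality to get $\beta\geq1-\alpha^{1/R}$.
\item If $\alpha\geq1-t_0$, take $t_\ep=1-\alpha$ in the second to get $\beta\geq(1-\alpha)^R$.
\item Otherwise, take $\ep=0$ in either one to get $\beta\geq1-\alpha-t_0+t_0^R$.
\end{itemize}
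In each range, $\beta\geq f_R(\alpha)$.
\end{proof}

\begin{rem}[The Function $f_R$]
The proof did not use the shape of $f_R$, but for completeness we check that the formula defines a tradeoff function. Bernoulli's inequality gives $t_0/R=t_0^R\geq1-R(1-t_0)$, which rearranges to $t_0/R\leq1-t_0$. So the two breakpoints are in the stated order. Each piece is convex and decreasing, and at each breakpoint the adjoining pieces have the same value and slope $-1$. Hence $f_R$ is convex and continuous, decreases from $1$ to $0$, and lies below its chord $1-\alpha$.
\end{rem}

\begin{rem}[Sharpness]\label{rem:sharp}
The first case of the proof shows where to look for equality. Given $t\in(0,1)$, take two adjacent databases with $1-q=t$ and $1-p=t^R$, and let $B=\{k:k>1\}$. Then $Q(B)=t$ and $P(B)=t^R$. With $t=t_\ep$, this gives equality in part 2.

Likewise, suppose that a tradeoff function $f$ is valid for every sampler with the given $R$. Using $B$ as a rejection region, and then its complement with $P$ and $Q$ exchanged, we find that $f(t^R)\leq1-t$ and $f(1-t)\leq t^R$ for all $t\in(0,1)$. Thus $f\leq f_R$ on the two outer ranges, and by convexity also on the middle one. So no better guarantee can be stated in terms of $R$ alone.
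\end{rem}

\subsection{Privacy cost of adaptive samplers}

In this section we apply the same proof to samplers whose acceptance probability changes between iterations. Suppose that on database $D$, attempt $i$ (if it is reached) is accepted with a deterministic probability $p_i^D\in(0,1)$. We assume that $\sum_ip_i^D=\infty$, so that the sampler terminates almost surely. \citet[Section 3.1]{awan2023} study when such a runtime satisfies pure DP. The next result gives approximate DP whenever, for each adjacent pair, the slower sampler does not lose ground in relative terms.

\begin{prop}\label{prop:adaptive}
Let $1<R<\infty$ satisfy $1-p_i^D\geq(1-p_i^{D'})^R$ for all $i$ and all adjacent $D,D'$. Suppose that each adjacent pair can be ordered so that $p_i^{D'}/p_i^D$ is at most $1$ and nondecreasing in $i$. Then the runtime satisfies all three conclusions of Theorem \ref{thm:main}.
\end{prop}

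\begin{proof}
Write $p_i=p_i^D$ and $q_i=p_i^{D'}$, and let $P$ and $Q$ be the corresponding runtime distributions. Then
\[\frac{Q(k)}{P(k)}=\frac{q_k}{p_k}\prod_{i<k}\frac{1-q_i}{1-p_i}.\]
If the pair is in the stated order, this ratio is nondecreasing, and each tail $B=\{k:k>m\}$ satisfies $P(B)=\prod_{i\leq m}(1-p_i)\geq Q(B)^R$. These are the two facts used in the first case above. In the opposite order, the ratio is nonincreasing, so it is at most $q_1/p_1$, which is at most $R$ by Bernoulli's inequality. This is the fact used in the second case. Hence \eqref{eq:key} holds in both orders, and the rest of the proof used only \eqref{eq:max}, \eqref{eq:key}, and the positivity of $P(k)$.
\end{proof}

\begin{ex}
Consider two adjacent databases with $p_i=i/(i+1)$ and $q_i=i/(i+2)$. The ratio $q_i/p_i$ increases from $2/3$ to $1$, while $(1-q_i)/(1-p_i)\geq4/3$. So $Q(k)/P(k)$ is unbounded, and $(\ep,0)$-DP fails for every $\ep$. However, $1/(i+1)\geq4/(i+2)^2$, so Proposition \ref{prop:adaptive} applies with $R=2$. The runtime therefore satisfies $(\ep,e^{-\ep}/4)$-DP for all $\ep\geq0$.
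\end{ex}

\section{Discussion}

We obtained the runtime bound of \citet{awan2023} from a single family of linear inequalities, \eqref{eq:key}. The gain comes from how the two orders of a pair of databases are combined. In terms of tradeoff functions, the two orders give curves that cross, and these must be compared and then convexified. In terms of $(\ep,\de)$, long runs of the slower sampler determine the bound for every $\ep\geq0$, and the other order is absorbed by an average.

Proposition \ref{prop:adaptive} relies on a monotone likelihood ratio. This can fail for general adaptive samplers, including those that update the proposal from rejected points, and we make no claim about that setting.

\begin{thebibliography}{99}

\bibitem[Awan and Rao(2023)]{awan2023}
Jordan Awan and Vinayak Rao.
\newblock Privacy-aware rejection sampling.
\newblock \emph{Journal of Machine Learning Research}, 24(74):1--32, 2023. arXiv:2108.00965.

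\bibitem[Balle et~al.(2018)]{balle2018}
Borja Balle, Gilles Barthe, and Marco Gaboardi.
\newblock Privacy amplification by subsampling: Tight analyses via couplings and divergences.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Barthe and Olmedo(2013)]{barthe2013}
Gilles Barthe and Federico Olmedo.
\newblock Beyond differential privacy: Composition theorems and relational logic for $f$-divergences between probabilistic programs.
\newblock In \emph{International Colloquium on Automata, Languages, and Programming}, 2013.

\bibitem[Ben~Dov et~al.(2023)]{bendov2023}
Yoav Ben~Dov, Liron David, Moni Naor, and Elad Tzalik.
\newblock Resistance to timing attacks for sampling and privacy preserving schemes.
\newblock In \emph{Symposium on Foundations of Responsible Computing}, 2023.

\bibitem[Dong et~al.(2022)]{dong2022}
Jinshuo Dong, Aaron Roth, and Weijie~J. Su.
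\newblock Gaussian differential privacy.
\newblock \emph{Journal of the Royal Statistical Society Series B}, 84(1):3--37, 2022.

\bibitem[Dwork et~al.(2006a)]{dwork2006}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
\newblock Calibrating noise to sensitivity in private data analysis.
\newblock In \emph{Theory of Cryptography Conference}, pages 265--284, 2006a.

\bibitem[Dwork et~al.(2006b)]{dwork2006b}
Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor.
\newblock Our data, ourselves: Privacy via distributed noise generation.
\newblock In \emph{EUROCRYPT}, pages 486--503, 2006b.

\bibitem[Ghazi and Issa(2023)]{ghazi2023}
Elena Ghazi and Ibrahim Issa.
\newblock Total variation meets differential privacy.
\newblock arXiv:2311.01553, 2023.

\bibitem[Haeberlen et~al.(2011)]{haeberlen2011}
Andreas Haeberlen, Benjamin~C. Pierce, and Arjun Narayan.
\newblock Differential privacy under fire.
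\newblock In \emph{USENIX Security Symposium}, 2011.

\bibitem[Kairouz et~al.(2015)]{kairouz2015}
Peter Kairouz, Sewoong Oh, and Pramod Viswanath.
\newblock The composition theorem for differential privacy.
\newblock In \emph{International Conference on Machine Learning}, 2015. arXiv:1311.0776.

\bibitem[Ratliff and Vadhan(2024)]{ratliff2024}
Zachary Ratliff and Salil Vadhan.
\newblock A framework for differential privacy against timing attacks.
\newblock arXiv:2409.05623, 2024.

\bibitem[Wasserman and Zhou(2010)]{wasserman2010}
Larry Wasserman and Shuheng Zhou.
\newblock A statistical framework for differential privacy.
\newblock \emph{Journal of the American Statistical Association}, 105(489):375--389, 2010.

\bibitem[Zhu et~al.(2022)]{zhu2022}
Yuqing Zhu, Jinshuo Dong, and Yu-Xiang Wang.
\newblock Optimal accounting of differential privacy via characteristic function.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, 2022. arXiv:2106.08567.

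\end{thebibliography}
\end{document}
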